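# Secrecy and Reliability against a Guessing Wiretapper: A Larger Inner Bound, and a Small-Exponent Converse for Strictly Less Noisy Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan measured the secrecy of a wiretap code by the success exponent, the decay rate of the probability that an exponentially long list of guesses contains the secret. He gave an inner bound on the triples formed by this exponent and the two error exponents, and asked whether it is optimal.

We prove an inner bound for all finite channels that contains his, by spreading the junk data over several layers of a superposition code. Take any binary-input channel with positive transition probabilities whose secrecy capacity needs a prefix channel. For all sufficiently small positive exponents, the new bound tolerates a strictly larger guessing rate.

We also prove a converse. Suppose that all transition probabilities are positive, that Bob's channel has linearly independent rows and is strictly less noisy than Eve's, and that Eve's rows are distinct. We determine the achievable region exactly when the exponents are positive and at most a channel-dependent multiple of the message rates, and the success exponent is at most Eve's error exponent. The last restriction is not needed if Eve is told the public message.

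## I. Introduction

Alice sends a public message to Bob and Eve, and a secret to Bob alone, over a discrete memoryless channel. Csiszár and Körner [2], extending Wyner [3], found the achievable rates when Eve's ignorance is measured by equivocation. If Eve can submit candidates to a verifier, as in the model of Merhav and Arikan [4], a more direct measure is her chance of hitting the secret within a given number of trials.

Chan [1] bounded the exponent of this probability jointly with the error exponents of Bob and Eve. His scheme combines the superposition code of Körner and Sgarro [5] with junk data and a memoryless prefix channel. He left open whether the resulting tradeoff can be improved.

Later work has mostly concerned particular ensembles. Merhav [6] computed the exact correct-decoding exponent of the wiretapper for Wyner's ensemble. Hayashi and Matsumoto [7] and Bastani Parizi, Telatar and Merhav [8] studied the exponent of the leaked information. Without secrecy, the exact exponents of superposition coding are found in [9], and expurgation improves them at low rates [10]. The recent converse of Cheng, Hirche and Tomamichel [11] concerns rates above the secrecy capacity under a fidelity criterion.

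We show that the answer to Chan's question depends on the channel, even at arbitrarily small exponents.

Theorem 1 enlarges his inner bound. Theorem 2 shows that, at all small exponents, the enlargement is strict for a class that includes every positive binary-input channel needing a prefix. It remains strict if the prefix is made constant-composition. The gain comes from a layer of junk that Bob may either decode or treat as noise, so that a harmful noise pattern must defeat both options. Junk layers of finite rate were used by Chia and El Gamal [12] for two legitimate receivers, and by Watanabe and Oohama [13] to save randomness. Our decoding metric is a multilayer form of the one in [9].

Theorem 3 shows that Chan's tradeoff is exact in all three exponents for *regular* strictly less noisy channels (Definition 2). It requires the exponents to be small relative to the rates. Unless Eve is told the public message, it also requires the success exponent to be at most her error exponent.

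The difficulty in the converse is that the three dominant noise types depend on the cloud centre, which a general code does not have. We build a substitute from the past outputs of an artificial receiver. This draws on Gallager's choice of auxiliary variable [14], the auxiliary receivers of Gohari and Nair [15], Haroutunian's change of channel [16], and conditioning arguments like those of Tyagi and Watanabe [17].

Sections II and III give the notation and the problem. Section IV describes the code, and Sections V and VI compute its exponents. Section VII contains the converse lemmas. The theorems are stated and proved in Section VIII, using two single-letter lemmas from the Appendix.

## II. Preliminaries

Alphabets are finite, $|\mathcal X|\ge2$, and logarithms are natural. We write $|a|^+=\max\{a,0\}$ and $|a|^-=\min\{a,0\}$, and $\|\cdot\|$ is the $\ell_1$ norm. A channel is a stochastic matrix. It is *positive* if all its entries are. A channel output is denoted by $Y$ for Bob, $Z$ for Eve, and $O$ in general.

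Let $Q$ be the law of a tuple that includes the input $X$. A *test channel* $V$ may depend on the whole tuple. The quantities $I_V$ and $H_V$ are computed under $Q\circ V$, and $D(V\|W|Q)$ is the conditional divergence. Rows of $V$ on which $Q$ vanishes are taken equal to those of $W$.

The symbol $\dot\le$ denotes inequality up to a factor polynomial in the block length $n$. We use three facts about types [18].

- Under $W^n$, a $V$-shell has probability at most $e^{-nD(V\|W|Q)}$, and its elements are equiprobable.
- Up to a polynomial factor, its size is $e^{nH}$, where $H$ is the conditional entropy of the output.
- If $\mathbf b$ is uniform on a shell of $\mathbf c$ and $\mathbf o$ is fixed, then $(\mathbf b,\mathbf c,\mathbf o)$ has a prescribed joint type with probability $\dot\le\, e^{-nI(B;O|C)}$.

For channels $V,V'$ on $\mathcal X$, let $\theta(V,V')$ be the least $\theta$ such that $I_V(T;O)\le\theta I_{V'}(T;O)$ for every chain $T\to X\to O$. This condition says that $p\mapsto\theta H(pV')-H(pV)$ is concave (cf. [19]). For positive channels, comparing Hessians gives
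$$\theta(V,V')=\sup_{p,v}\frac{\sum_o (vV)(o)^2/(pV)(o)}{\sum_o (vV')(o)^2/(pV')(o)},$$
where $p$ is an input law and $v$ is a unit vector with zero sum. By compactness, $\theta$ is finite and continuous at positive pairs in which $V'$ has linearly independent rows.

## III. Problem formulation

### A. Transmission model

The channels to Bob and Eve are $W_b$ and $W_e$. The public message $\mathsf M$ and the secret $\mathsf L$ are independent and uniform on sets of sizes $M$ and $L$. A stochastic encoder maps them to $X^n$. Bob decodes $(\mathsf M,\mathsf L)$ with average error probability $e_b$, and Eve decodes $\mathsf M$ with average error probability $e_e$.

Eve also forms a list of at most $\lambda=\lceil e^{nR_\lambda}\rceil$ guesses from $Z^n$. Let $s$ be the largest possible probability that the list contains $\mathsf L$. Let $\bar s$ be the same quantity for an *informed* Eve, whose list may also depend on $\mathsf M$. Eve can substitute her estimate for $\mathsf M$, so
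$$s\le\bar s\le s+e_e.\tag{1}$$

### B. Achievable rate and exponent triples

**Definition 1.** The triple $(E_b,E_e,S)$ is *achievable at* $(R_M,R_L,R_\lambda)$ if some sequence of codes has $\frac1n\log M\to R_M$, $\frac1n\log L\to R_L$, and
$$e_b\le e^{-nE_b+o(n)},\qquad e_e\le e^{-nE_e+o(n)},\qquad s\le e^{-nS+o(n)}.$$
It is *achievable against an informed Eve* if this holds with $\bar s$ in place of $s$.

In [1] the actual message rates may exceed the nominal ones. We fix them, because enlarging the secret changes Eve's task.

## IV. Coding scheme

### A. Layered junk data

Fix a law $Q$ of $(U,T_1,\dots,T_k)$ with $T_k=X$, and junk rates $r_1,\dots,r_k\ge0$. In Sections IV–VI, $Q$ is a type. Put $M=\lceil e^{nR_M}\rceil$, $L=\lceil e^{nR_L}\rceil$ and $J_i=\lceil e^{nr_i}\rceil$.

For each public message $m$, grow an independent tree.

- The root carries a word $\mathbf u_m$ that is uniform on the type class of $Q_U$.
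- The root has $LJ_1$ children, indexed by $(l,j_1)$. For $i\ge2$, each node of level $i-1$ has $J_i$ children.
- Each node of level $i$ carries a word drawn uniformly from the shell that gives its path the joint type $Q_{UT^i}$. These draws are independent given the earlier levels.

To send $(m,l)$, Alice chooses $j_1,\dots,j_k$ uniformly and transmits the word at the resulting leaf.

### B. Decoding

For a test channel $V$ on $(U,T^k)$, define
$$\hat I_V=\max_{1\le a\le k}\Big[I_V(T^a;O|U)-\sum_{i=2}^a r_i\Big].\tag{2}$$
Bob selects a leaf that maximizes $I_V(U;Y)+\hat I_V$, where $V$ is the conditional type of his observation given the path to the leaf. He outputs the corresponding $(m,l)$. Eve selects a root with maximum empirical mutual information.

## V. Success exponent

Write $I_i=I_V(T_i;Z|U,T^{i-1})$. Let $\nu_i(m,l,\mathbf z,V)$ count the level-$i$ nodes belonging to $(m,l)$ whose path has, with $\mathbf z$, the joint type prescribed by $Q\circ V$. The first lemma extends Chan's Overlap Lemma to trees.

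**Lemma 1 (Overlap).** With probability tending to one, simultaneously for all $m,l,\mathbf z,V$,
$$\nu_k\ \dot\le\ \max_{0\le a\le k}\exp\Big\{n\sum_{i>a}(r_i-I_i)\Big\}.$$

*Proof.* Set $\nu_0=1$. Given the earlier levels, $\nu_i$ is a sum of independent indicators with mean $\mu_i\ \dot\le\ e^{n(r_i-I_i)}\nu_{i-1}$. Chernoff's bound gives $\Pr\{\nu_i\ge t\}\le2^{-t}$ for $t\ge6\mu_i$. Hence $\nu_i\le n^2+6\mu_i$ for all $i$, except with probability $k2^{-n^2}$. Iterate this inequality, and take a union bound over the exponentially many $(m,l,\mathbf z,V)$. ∎

**Lemma 2 (Success exponent).** On the event of Lemma 1, $\bar s\ \dot\le\ e^{-nS^*}$, where
$$S^*=\min_V\ D(V\|W_e|Q)+\big|R_L-R_\lambda-|\hat I_V-r_1|^+\big|^+.\tag{3}$$

*Proof.* Condition on $m$ and on the noise type $V$. There are at most $e^{nH_V(Z|U)}$ possible observations. Each is a success for at most $\lambda\max_l\nu_k$ leaves. For any attack, the conditional success probability is therefore
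$$\dot\le\ \frac{\lambda\, e^{nH_V(Z|U)}\max\nu_k}{LJ_1\cdots J_k\,e^{nH_V(Z|U,T^k)}}\ \dot\le\ \frac\lambda L\max_{0\le a\le k}e^{n\sum_{i\le a}(I_i-r_i)}=\frac\lambda L\,e^{n|\hat I_V-r_1|^+}.$$
It is also at most one. Multiply by $e^{-nD(V\|W_e|Q)}$ and sum over $V$. ∎

## VI. Error exponents

**Lemma 3 (Error exponents).** Averaged over the trees, $e_b\ \dot\le\ e^{-nE_b^*}$ and $e_e\ \dot\le\ e^{-nE_e^*}$, where
$$E_b^*=\min_V\ D(V\|W_b|Q)+\big|\hat I_V-r_1-R_L+|I_V(U;Y)-R_M|^-\big|^+,\tag{4}$$
$$E_e^*=\min_V\ D(V\|W_e|Q)+|I_V(U;Z)-R_M|^+.\tag{5}$$

*Proof.* Condition on the transmitted path and on $\mathbf y$, with conditional type $V$.

A wrong tree contains a leaf of type $V'$ only if, for every $a$, it contains a level-$a$ node of the corresponding marginal type. Bound this probability by the expected number of such nodes, for the best $a$. The result is
$$\dot\le\ \exp\{n[R_L+r_1-I_{V'}(U;Y)-\hat I_{V'}]\}.$$
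Only types $V'$ whose metric is at least that of $V$ can cause an error. All wrong trees together thus contribute
$$\dot\le\ \exp\{n[R_M+R_L+r_1-I_V(U;Y)-\hat I_V]\}.$$

In the correct tree, all leaves have the same value of $I(U;Y)$. Given the root, the branches of the wrong secrets are independent of the transmitted path and of $\mathbf y$. The same argument shows that they contribute $\dot\le\exp\{n[R_L+r_1-\hat I_V]\}$. Truncating the total at one and summing over $V$ gives (4).

For Eve, each wrong root ties with or beats the correct one with probability $\dot\le\, e^{-nI_V(U;Z)}$. This gives (5). ∎

## VII. Converse

**Definition 2.** The pair $(W_b,W_e)$ is *regular* if both channels are positive, $W_b$ has linearly independent rows, $W_e$ has distinct rows, and $\theta(W_e,W_b)<1$.

The last condition is what we call strictly less noisy. It holds if $W_e=W_bK$ with $K$ positive. For example, binary symmetric channels with crossover probabilities $0<p_b<p_e<1/2$ form a regular pair.

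### A. The auxiliary receiver

**Lemma 4.** For a regular pair there are constants $\gamma,\eta,\sigma\in(0,1)$, positive channels $W_0,W_1$, and neighbourhoods $\mathcal N_b$ of $W_b$ and $\mathcal N_e$ of $W_e$, with entries bounded away from zero, such that:

1. For $V\in\mathcal N_b$, the channel $W_1$ is a degraded version of $V$. Moreover $\theta(W_0,V)\le\eta$ and $\theta(V,W_1)\le1/\sigma$.
2. $W_e$ is a degraded version of $W_0$. Every $V\in\mathcal N_e$ is a degraded version of the channel $W_f$ that uses $W_1$ with probability $\gamma$, uses $W_0$ otherwise, and reports which one it used.

*Proof.* Let $\Upsilon$ denote a stochastic matrix with uniform rows, of whichever size is needed, and let $V^+=V^\top(VV^\top)^{-1}$. Put $W_0=(W_e-\gamma\Upsilon)/(1-\gamma)$ with $\gamma$ small. Put $W_1=W_bK_0$ with $K_0$ stochastic, positive and invertible. The bounds on $\theta$ follow from continuity.

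For $V$ near $W_b$, the matrix $K=K_0+V^+(W_1-VK_0)$ is stochastic, and $VK=W_1$. For $V$ near $W_e$, the matrix $K'=\Upsilon+W_1^+(V-W_e)/\gamma$ is stochastic, and $V=(1-\gamma)W_0+\gamma W_1K'$. ∎

Fix codes that achieve positive exponents $(E_b,E_e,S)$ against an informed Eve, and fix $0<\delta<\min\{E_b,E_e,S\}$. All $o(1)$ terms below are for fixed $\delta$ and are uniform in the test channels.

Let $F^n$ be the output of $W_f^n$ on input $X^n$. Put $G_i=F_i$ if $W_1$ was used at time $i$, and $G_i=*$ otherwise. Call the channel from $X_i$ to $G_i$ $W_g$. Let $P$ be the law of $\Omega=(\mathsf M,\mathsf L,X^n,F^n)$.

Partition the input simplex into finitely many cells, so that $pW_f$ and $p'W_f$ agree entrywise within a factor $e^\delta$ whenever $p,p'$ share a cell. The same then holds for $W_g$. Define a coarse label and a fine label:
$$C_i=\text{cell of }P_{X_i|\mathsf M,G^{i-1}},\qquad U_i=\big(C_i,\ \text{cell of }P_{X_i|\mathsf M,F^{i-1}}\big).$$
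Let $\tilde P$ be $P$ conditioned on the most probable joint type of $(U^n,X^n,F^n)$. Let $Q$ be the $(U,X)$ marginal of that type. Then
$$\tilde P\ \dot\le\ P,\qquad D(\tilde P\|P)=O(\log n).\tag{6}$$

In the rest of this section, information quantities without a subscript are computed under $\tilde P$. Let $N$ be an independent uniform time, and write $X=X_N$, $U=U_N$, and so on. Put
$$\hat U=(N,\mathsf M,F^{N-1}),\qquad \hat C=(N,\mathsf M,G^{N-1}).$$
We have
$$H(\mathsf M)\ge nR_M-o(n),\qquad H(\mathsf L|\mathsf M)\ge nR_L-o(n),\tag{7}$$
$$\|\tilde P_{UXF}-Q\circ W_f\|=o(1),\tag{8}$$
$$I(\hat U;F|U)\le\delta+o(1),\qquad I(\hat C;G|C)\le\delta+o(1).\tag{9}$$

Indeed, (7) holds because $\tilde P(m,l)\ \dot\le\ 1/(ML)$. The chain rule and convexity give $nD(\tilde P_{F|UX}\|W_f|Q)\le D(\tilde P\|P)$, so Pinsker's inequality gives (8). For (9), let $p_u$ be a point in the second cell of the label $u$. Then
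$$H(F|U)\le-\mathbb E\log(p_UW_f)(F)\le\delta-\tfrac1n\mathbb E\log P(F^n|\mathsf M)\le\delta+H(F|\hat U)+o(1).$$
The argument for $G$ is identical.

Finally, define
$$n\Gamma=H(\mathsf L|\mathsf M,F^n)+I(\mathsf L,X^n;F^n|\mathsf M)=H(\mathsf L|\mathsf M)+I(X^n;F^n|\mathsf L,\mathsf M).$$
This quantity plays the part of the combined rate of secret and junk. By (7), $\Gamma\ge R_L-o(1)$.

### B. Change of measure

Call $V(z|u,x)$ *admissible for Eve* if $V(\cdot|u,\cdot)\in\mathcal N_e$ for all $u$. Given such a $V$, generate $Z_i$ from $F_i$ through the channel that degrades $W_f$ to $V(\cdot|U_i,\cdot)$.

Call $V(y|c,x)$ *admissible for Bob* if $V(\cdot|c,\cdot)\in\mathcal N_b$ for all $c$. By Lemma 4, $W_g=V(\cdot|c,\cdot)K_c$, where $K_c$ outputs $*$ with probability $1-\gamma$ whatever its input. Generate $Y_i$ with law
$$V(y|C_i,X_i)\,K_{C_i}(G_i|y)\big/W_g(G_i|X_i).$$

In both cases the outputs are conditionally independent given $\Omega$, and the same kernels extend $P$ and $\tilde P$. By (8), the laws of $(U,X,Z)$ and $(U,X,Y,G)$ under $\tilde P$ are within $o(1)$ of $Q\circ V$ and $Q\circ V\circ K$, respectively.

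Let $W$ be the corresponding true channel, and let $P_W$ be the true law of $(\mathsf M,\mathsf L,X^n,O^n)$.

**Lemma 5.** If $V$ is admissible and $D(V\|W|Q)\le E-\delta$, then every event $\mathcal B$ determined by $(\mathsf M,\mathsf L,X^n,O^n)$ satisfies
$$\tilde P(\mathcal B)\le e^{n(E-2\delta/3)}P_W(\mathcal B)+o(1).$$

*Proof.* Under $P$, the conditional law of $(O^n,F^n)$ given $(\mathsf M,\mathsf L,X^n)$ has the form
$$\prod_iV(o_i|u_i,x_i)\,\Lambda(f_i|u_i,x_i,o_i)$$
for some channel $\Lambda$. Replace $V$ by $W$ to obtain a law $P'$. Since $u_i$ depends only on $(m,f^{i-1})$, summing over $f_n,\dots,f_1$ in that order shows that $P'$ has marginal $P_W$.

By (6), $\tilde P/P'\ \dot\le\ \prod_iV(o_i|u_i,x_i)/W(o_i|x_i)$. Under $\tilde P$ and given $\Omega$, the logarithm of this product is a sum of independent bounded terms. Its conditional mean depends only on the fixed joint type, and equals $nD(V\|W|Q)+o(n)$ by (8). Chebyshev's inequality completes the proof. ∎

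### C. Bounds for Eve

**Lemma 6.** Let $V$ be admissible for Eve.

1. If $D(V\|W_e|Q)\le E_e-\delta$, then $R_M\le I_V(U;Z)+\delta+o(1)$.
2. If $D(V\|W_e|Q)\le S-\delta$, then $R_\lambda+I_V(X;Z|U)\le\Gamma+\delta+o(1)$.

*Proof.* The chains $Z^{i-1}\to(\mathsf M,F^{i-1})\to Z_i$ and $\hat U\to(U,F)\to Z$ hold under $\tilde P$. With (9), they give
$$\tfrac1nH(Z^n|\mathsf M)\ge H(Z|\hat U)\ge H_V(Z|U)-\delta-o(1).\tag{10}$$
In part 1, Lemma 5 shows that Eve's error probability vanishes under $\tilde P$. The claim follows from Fano's inequality, (7), (10) and $H(Z^n)\le nH(Z)$.

For part 2, put $a=S-\delta/2$ and
$$\ell=\log\frac{\tilde P(\mathsf M,\mathsf L,X^n,Z^n)}{P_W(\mathsf M,\mathsf L,X^n,Z^n)},\qquad \imath=-\log\tilde P(\mathsf L|\mathsf M,Z^n).$$
Since $P_W(\ell>na)\le e^{-na}$, Lemma 5 gives $\tilde P(\ell>na)\to0$.

On the event $\{\ell\le na,\ \ell+\imath\le na+\log\lambda\}$ we have, pointwise,
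$$\tilde P\le e^{na}P_W\cdot\min\{1,\lambda\tilde P(l|m,\mathbf z)\}.$$
For each $(m,\mathbf z)$, these minima lie in $[0,1]$ and sum over $l$ to at most $\lambda$. They are thus the inclusion probabilities of a randomized list, and the event has $\tilde P$-probability at most $e^{na}\bar s\to0$.

Hence $\ell+\imath\ge n(a+R_\lambda)$ with probability tending to one. Since $\imath\ge0$ and $\mathbb E|-\ell|^+\le1$,
$$\mathbb E\ell+H(\mathsf L|\mathsf M,Z^n)\ge n(a+R_\lambda)-o(n).\tag{11}$$

We now bound the two terms on the left. By (6), (8) and $D(V\|W_e|Q)\le a$,
$$\mathbb E\ell\le n[a+H_V(Z|U,X)]-H(Z^n|\mathsf M,\mathsf L,X^n)+o(n).$$
By the chain $(\mathsf L,X^n)\to(\mathsf M,F^n)\to Z^n$,
$$H(\mathsf L|\mathsf M,Z^n)\le H(\mathsf L|\mathsf M,F^n)+I(\mathsf L,X^n;F^n|\mathsf M,Z^n)=n\Gamma-I(\mathsf L,X^n;Z^n|\mathsf M).$$
When these bounds are added, $H(Z^n|\mathsf M,\mathsf L,X^n)$ cancels. Part 2 then follows from (10) and (11). ∎

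### D. Bound for Bob

Bob's test channel may depend only on the coarse label. The negative term in the next lemma will compensate for this.

**Lemma 7.** Put $\tau=\gamma\sigma(1/\eta-1)$. If $V$ is admissible for Bob and $D(V\|W_b|Q)\le E_b-\delta$, then
$$\Gamma\le I_V(X;Y|U)-\tau I_V(U;Y|C)+\delta/\eta+o(1).$$

*Proof.* Lemma 5 and Fano's inequality give $H(\mathsf L|\mathsf M,G^n,Y^n)=o(n)$. Let
$$B=(N,\mathsf M,G^n,F^{N-1},Y_{N+1}^n),$$
which determines $\hat U$, $U$ and $G$. Telescoping $H(\mathsf L|\mathsf M,G^n,F^i,Y_{i+1}^n)$ over $i$, as in [2], gives
$$\tfrac1nH(\mathsf L|\mathsf M,F^n)=I(\mathsf L;Y|B)-I(\mathsf L;F|B)+o(1).\tag{12}$$

Draw $F'$ afresh from the conditional law of the output of $W_f$ given $(X,G)$. Under $\tilde P$, the sequences $Y^n$ and $F^n$ are independent given $(\mathsf M,\mathsf L,X^n,G^n)$. The chain rule and convexity therefore bound the divergence between the laws of $(\mathsf L,B,X,F)$ and $(\mathsf L,B,X,F')$ by $D(\tilde P\|P)/n$. The alphabet of $F$ is fixed. So replacing $F$ by $F'$ changes its entropy given any function of $(\mathsf L,B,X)$ by $o(1)$.

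For $O\in\{Y,F'\}$, the chain $(\mathsf L,B)\to(U,G,X)\to O$ gives
$$I(\mathsf L;O|B)=I(X;O|U,G)-I(B;O|U,G)-I(X;O|\mathsf L,B).$$
If $G=*$, the channels from $X$ to $Y$ and to $F'$ are $V(\cdot|C,\cdot)$ and $W_0$. Otherwise $F'$ is determined by $G$. Lemma 4 thus yields
$$I(X;F'|\mathsf L,B)\le I(X;Y|\mathsf L,B),\qquad I(B;F'|U,G)\le\eta I(B;Y|U,G).$$
Substituting in (12),
$$\tfrac1nH(\mathsf L|\mathsf M,F^n)\le I(X;Y|U,G)-I(X;F|U,G)-(\tfrac1\eta-1)I(B;F|U,G)+o(1).$$

Next, $H(F^n|\mathsf M)\le nH(F|U)$, while (6) gives $H(F^n|\mathsf M,\mathsf L,X^n)\ge nH(F|U,X)-o(n)$. Hence
$$\tfrac1nI(\mathsf L,X^n;F^n|\mathsf M)\le I(X;G|U)+I(X;F|U,G)+o(1).$$
Add the last two displays, and use $I(X;Y,G|U)=I_V(X;Y|U)+o(1)$:
$$\Gamma\le I_V(X;Y|U)-(\tfrac1\eta-1)I(B;F|U,G)+o(1).\tag{13}$$

It remains to bound the subtracted term from below:
$$\begin{aligned}
I(B;F|U,G)&\ge I(G_{N+1}^n;F|\hat U,G)=\frac1n\sum_{i<j}I(G_j;F_i|\mathsf M,F^{i-1},G^{j-1})\\
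&=\frac1n\sum_jI(G_j;F^{j-1}|\mathsf M,G^{j-1})=H(G|\hat C)-H(G|\hat U)\\
&\ge I(U;G|C)-\delta-o(1),
\end{aligned}$$
where the last step uses (9). By (8) and Lemma 4, $I(U;G|C)\ge\gamma\sigma I_V(U;Y|C)-o(1)$. Substitute in (13). ∎

## VIII. Results

### A. Inner bound

**Theorem 1 (Layered inner bound).** Take any finite wiretap channel, any $k,Q,r_1,\dots,r_k$ as in Section IV, and any $R\in[0,R_L]$. Evaluate (3)–(5) at the rates $(R_M+R,R_L-R,R_\lambda)$. The resulting triple $(E_b^*,E_e^*,S^*)$ is achievable at $(R_M,R_L,R_\lambda)$, even against an informed Eve.

*Proof.* First let $R=0$, and approximate $Q$ by types. By Markov's inequality, with probability at least $1/2$ both error probabilities are at most four times their means. For large $n$, some such realization also satisfies Lemma 1. The expressions minimized in (3)–(5) are lower semicontinuous in $Q\circ V$, so the bounds pass to the limit.

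For $R>0$, move a part of the secret of rate $R$ into the public message, as in [1]. A list for the whole secret yields a list for the remaining part. ∎

Chan's bound is the case $k=1$, applied to the channel preceded by a memoryless prefix $(U,T)\to X$. For comparison, take $k=2$, $T_1=T$ and $r_2=\log|\mathcal X|$, so that $\hat I_V=I_V(T;O|U)$. Call this the *constant-composition prefix bound*. Its information terms are the same as Chan's, and by convexity its divergence terms are no smaller. So it already contains Chan's bound.

### B. Strict improvement

Let $C_s=\max_{Q_{TX}}[I(T;Y)-I(T;Z)]$ be the secrecy capacity. Let $C_\partial$ be the supremum of the same expression over laws in which every row $Q_{X|T=t}$ has a zero entry.

**Theorem 2 (Strict improvement).** Let $W_b$ and $W_e$ be positive with linearly independent rows, and suppose $C_s>C_\partial$. There is $\epsilon>0$ such that the following holds for all $E,S\in(0,\epsilon]$.

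Let $\bar R$ be the supremum of the guessing rates at which the constant-composition prefix bound gives $E_b^*\ge E$ and $S^*\ge S$, over all message rates and parameters. Then Theorem 1, with $k=3$ and no public message, gives these exponents at some guessing rate $R_\lambda>\bar R$.

For binary inputs, $C_\partial=\max_{P_X}[I(X;Y)-I(X;Z)]$. The hypothesis $C_s>C_\partial$ then says exactly that a prefix is needed, and it implies both rank conditions.

For an example, give Bob a binary symmetric channel with crossover $0.1$ and Eve a binary erasure channel with erasure probability $0.4$. Eve's channel is more capable than Bob's but not less noisy [20], so $C_\partial=0<C_s$. By continuity, Theorem 2 applies to every positive pair close to this one.

*Proof.* **Step 1: the best prefix.** For a law $Q$ of $(U,T,X)$, define
$$\Delta(Q)=\min_{D(V\|W_b|Q)\le E}I_V(T;Y|U)-\max_{D(V\|W_e|Q)\le S}I_V(T;Z|U),\qquad v=\sup_Q\Delta(Q).$$
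Suppose $E_b^*\ge E$ and $S^*\ge S$. Throughout the two open divergence balls, (4) and (3) give, respectively,
$$I_V(T;Y|U)>r_1+R_L-R,\qquad I_V(T;Z|U)<r_1+R_L-R-R_\lambda.$$
Hence $\bar R\le v$.

As $E,S\to0$, $v\to C_s$. Choose $\epsilon$ so that $v>\max\{C_\partial,C_s/2\}$. If $\Delta(Q)\ge C_s/2$, then
$$I_{W_b}(T;Y|U)\ge C_s/2,\qquad I_{W_e}(T;Z|U)\ge C_s/(2\theta(W_b,W_e)).$$
After decreasing $\epsilon$, Lemma 8(c) shows that for every such $Q$ the two extrema are attained by tilts with parameters $\rho_b,\rho_s\in(0,1/4]$.

With these parameters fixed, define for any law $Q'$
$$\Phi(Q')=\min_V\Big[I_V(T;Y|U)+\frac{D(V\|W_b|Q')-E}{\rho_b}\Big],$$
$$\Psi(Q')=\max_V\Big[I_V(T;Z|U)-\frac{D(V\|W_e|Q')-S}{\rho_s}\Big].$$
Then $\Phi-\Psi\le\Delta$, with equality at $Q$. Since $\Phi-\Psi$ is an average over $u$, conditioning $Q$ on the best $u$ does not decrease $\Delta$. So $U$ may be taken constant.

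Next vary $Q_T$, keeping $Q_{X|T}$ and the two tilts fixed. Preserve the two output laws, the two divergences, $H(Y|T)$ and $H(Z|T)$. The tilts still satisfy (17), so $\Delta$ is unchanged. By Carathéodory's theorem, $|\mathcal T|\le|\mathcal Y|+|\mathcal Z|+3$ suffices. By Lemma 8(d), some $Q_{TX}$ therefore attains $v$.

Fix this $Q$ and its functions $\Phi,\Psi$. Then $Q$ also maximizes $\Phi-\Psi$.

**Step 2: a perturbation with no first-order cost.** Write $p_t=Q_{X|T=t}$, discarding labels of probability zero. We have $I(T;Y)-I(T;Z)\ge v>C_\partial\ge0$. So some row, say $p_1$, is positive, and some row, say $p_2$, differs from it.

Obtain $Q_\alpha$ from $Q$ by adding $\alpha p_2(x)$ to $Q(1,x)$ and subtracting it from $Q(2,x)$. For small $\alpha$ of either sign, $Q_\alpha$ is a law with the same support as $Q$. By Lemma 8(a), the optimizers in $\Phi(Q_\alpha)$ and $\Psi(Q_\alpha)$ are unique and positive. They are thus continuous in $\alpha$, and Danskin's envelope theorem makes both values differentiable. Since $\alpha=0$ is a maximum,
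$$(\Phi-\Psi)(Q_\alpha)=v+o(\alpha).\tag{14}$$

Let $V_\alpha$ be the optimizer in $\Phi(Q_\alpha)$. We claim that $V_0(\cdot|1,x)\ne V_0(\cdot|2,x)$ whenever $p_2(x)>0$. By (17),
$$V_0(y|t,x)\propto W_b(y|x)\,[q(y)/q_t(y)]^{\rho_b},$$
where $q_t$ and $q$ are the conditional and unconditional output laws. Equality at one $x$ would force $q_1=q_2$. The formula would then give the same matrix $A$ for $t=1$ and $t=2$, with $p_1A=p_2A$. But $A$ is a row and column rescaling of $W_b$, so its rows are independent. This contradicts $p_1\ne p_2$.

**Step 3: using both prefixes.** Let $\alpha>0$ and $(T_2,X)\sim Q$. Form $T_1$ from $T_2$ by changing the value $2$ into $1$ with probability $\alpha/Q_T(2)$, independently of $X$. Then $(T_1,X)\sim Q_\alpha$.

Consider the optimizations defining $\Phi$ and $\Psi$, now over test channels on $(T_1,T_2,X)$.

- With $T=T_1$, the tilts of $Q_\alpha$, read at $(t_1,x)$, satisfy (17). The optimal values are $\Phi(Q_\alpha)$ and $\Psi(Q_\alpha)$.
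- With $T=(T_1,T_2)$, the tilts of $Q$, read at $(t_2,x)$, satisfy (17), because $T_1\to T_2\to X$. The optimal values are $\Phi(Q)$ and $\Psi(Q)$.

In particular, $r_2:=\Psi(Q)-\Psi(Q_\alpha)\ge0$. Take $T_3=X$ and $r_3=\log|\mathcal X|$, so that
$$\hat I_V=\max\{I_V(T_1;O),\ I_V(T_1,T_2;O)-r_2\}.$$
Below, $D$ is the divergence of $V$ from the true channel, and all divergences are averaged over $(T_1,T_2,X)$.

For Eve, the choice of $r_2$ gives, for all $V$,
$$\hat I_V-(D-S)/\rho_s\le\Psi(Q_\alpha).$$
For Bob, bound the maximum below by the average and apply Lemma 8(b) twice:
$$\hat I_V+\frac{D-E}{\rho_b}\ge\frac{\Phi(Q_\alpha)+\Phi(Q)-r_2}2+\frac{D(V\|V_\alpha)+D(V\|V_0)}{2\rho_b}.$$
The event $(T_1,T_2)=(1,2)$ has probability $\alpha$. By Pinsker's inequality, the last numerator is at least
$$\frac\alpha4\sum_xp_2(x)\,\|V_\alpha(\cdot|1,x)-V_0(\cdot|2,x)\|^2.$$
By Step 2, the last fraction is therefore at least $c_1\alpha$ for small $\alpha$, with $c_1>0$ independent of $V$ and $\alpha$.

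Set $R_M=R=r_1=0$ and
$$R_L=\tfrac12[\Phi(Q_\alpha)+\Phi(Q)-r_2]+c_1\alpha,\qquad R_\lambda=R_L-\Psi(Q_\alpha).$$
Since $\rho_b,\rho_s\le1$, Bob's test channels with $D\le E$ satisfy $\hat I_V-R_L\ge E-D$. Eve's test channels with $D\le S$ satisfy $R_L-R_\lambda-\hat I_V\ge S-D$. So $E_b^*\ge E$ and $S^*\ge S$. Finally, by (14),
$$R_\lambda=\tfrac12(\Phi-\Psi)(Q)+\tfrac12(\Phi-\Psi)(Q_\alpha)+c_1\alpha=v+c_1\alpha+o(\alpha),$$
which exceeds $v\ge\bar R$ for small $\alpha$. ∎

### C. Exact region

For a law $Q$ of $(U,X)$, define
$$I_b(Q,E)=\min_{D(V\|W_b|Q)\le E}I_V(X;Y|U),\qquad I_e(Q,E)=\min_{D(V\|W_e|Q)\le E}I_V(U;Z),$$
$$I_s(Q,S)=\max_{D(V\|W_e|Q)\le S}I_V(X;Z|U).$$

**Theorem 3 (Exact tradeoff at small exponents).** For every regular pair there is $\kappa>0$ with the following property. Suppose
$$0<E_b\le\kappa R_L,\qquad0<E_e\le\kappa R_M,\qquad0<S\le\kappa R_L.$$
Then $(E_b,E_e,S)$ is achievable at $(R_M,R_L,R_\lambda)$ against an informed Eve if and only if $S\le R_L-R_\lambda$ and some $Q$ with $|\mathcal U|\le|\mathcal Z|+6$ satisfies
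$$R_M\le I_e(Q,E_e),\qquad R_L\le I_b(Q,E_b),\qquad R_\lambda\le I_b(Q,E_b)-I_s(Q,S).\tag{15}$$
If also $S\le E_e$, the same conditions characterize achievability when Eve is not informed.

*Proof.* The last sentence follows from the rest by (1).

**Constants.** Let $w$ be the smallest entry of the two channels, and let $d$ be the smallest distance between two rows of $W_e$. For an input law $p$, put $g=1-\sum_xp(x)^2$. Convexity of divergence gives $I(X;Y)\le g\log(1/w)$. Pinsker's inequality and the triangle inequality give $I(X;Z)\ge gd^2/8$. So there is $c_0\in(0,1]$ such that, for every $Q$,
$$I_{W_e}(X;Z|U)\ge c_0I_{W_b}(X;Y|U).$$

Choose $\bar\rho\in(0,1/4]$ with $\bar\rho\le4w^4\tau$. Take it so small that any channel within $4\bar\rho\log(1/w)$ of $W_b$ or $W_e$, in entrywise log-ratio, lies in $\mathcal N_b$ or $\mathcal N_e$. Take $\kappa_0$ from Lemma 8(c), and put $\kappa=c_0\kappa_0/2$. Whenever
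$$I_{W_b}(X;Y|U)\ge R_L/2,\qquad I_{W_e}(U;Z)\ge R_M/2,\tag{16}$$
Lemma 8(c) applies to $I_b,I_e,I_s$ at all positive radii up to $E_b,E_e,S$. It also applies to $I_b$ with $U$ replaced by a function of $U$, since this does not decrease $I_{W_b}(X;Y|U)$. All the resulting tilts lie in the neighbourhoods of Lemma 4.

**Necessity.** Blind guessing gives $\bar s\ge\min\{1,\lambda/L\}$, so $S\le R_L-R_\lambda$.

Construct $Q$ and $\Gamma$ as in Section VII. Lemmas 6 and 7, applied to the true channels, give (16) for small $\delta$ and large $n$. The optimal tilts for Eve are therefore admissible, and Lemma 6 gives
$$R_M\le I_e(Q,E_e-\delta)+\delta+o(1),\qquad R_\lambda+I_s(Q,S-\delta)\le\Gamma+\delta+o(1).$$
Apply Lemma 7 to the tilt attaining $I_b(Q_{CX},E_b-\delta)$. Since $\bar\rho/(4w^4)\le\tau$, Lemma 9 turns the result into
$$R_L-o(1)\le\Gamma\le I_b(Q,E_b-\delta)+\delta/\eta+o(1).$$
Thus one law $Q$ satisfies (15) up to $O(\delta)$, with each radius reduced by $\delta$.

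To reduce its alphabet, vary $Q_U$ while keeping $Q_{X|U}$ and the three optimal tilts fixed. Preserve the three divergences and the two conditional mutual informations. For the tilt attaining $I_e$, also preserve $H(Z|U)$ and the law of $Z$. These are $|\mathcal Z|+5$ averages over $u$, so $|\mathcal Z|+6$ values of $u$ suffice by Carathéodory's theorem. The tilts still satisfy (17), so $I_b,I_e,I_s$ are unchanged.

Let $\delta\to0$ along a subsequence on which the reduced laws converge. Lemma 8(d) gives (15).

**Sufficiency.** Conditions (15) imply (16). Use Theorem 1 with $k=1$, $R=0$ and $r_1=I_b-R_L$. By (18), test channels in the three respective balls satisfy
$$I_V(X;Y|U)-I_b\ge E_b-D,\qquad I_V(U;Z)-I_e\ge E_e-D,\qquad I_s-I_V(X;Z|U)\ge S-D,$$
where $D$ is the relevant divergence. With (15) and $S\le R_L-R_\lambda$, these give $E_e^*\ge E_e$ and $S^*\ge S$. To obtain $E_b^*\ge E_b$, it remains to show that in Bob's ball
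$$I_V(U,X;Y)\ge R_M+I_b+E_b-D.$$

Let $V_*(y|x)$ be the tilt minimizing $I(X;Y)$ at radius $E_b$ for the law $Q_X$. Averaging $V$ over $U$ given $X$ does not increase its divergence, so (18) gives
$$I_V(U,X;Y)\ge I_V(X;Y)\ge I_{V_*}(U;Y)+I_{V_*}(X;Y|U)+E_b-D.$$
Here $I_{V_*}(X;Y|U)\ge I_b$ by definition. Since $V_*\in\mathcal N_b$, Lemma 4 gives $I_{V_*}(U;Y)\ge I_{W_e}(U;Z)\ge R_M$. ∎

The sufficiency proof uses only $k=1$. In the range of Theorem 3, Chan's scheme is therefore optimal among all codes, and it needs neither a prefix nor rate reallocation.

## IX. Conclusion

For positive binary-input channels that need a prefix, Chan's tradeoff is not optimal at small exponents, and making the prefix constant-composition does not repair it. For regular channels it is optimal in all three exponents, within the range of Theorem 3.

The constant $\kappa$ given by the proof is small, and we have not optimized it. We have not determined the region at large exponents, or for $S>E_e$ when Eve is not informed. We also do not know whether Theorem 1 is tight when a prefix is needed, or whether finitely many layers exhaust it.

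## Appendix

**Lemma 8 (Tilts).** Let $Q$ be the law of a tuple $A$ that includes $X$, and let $B,C$ be functions of $A$. Let $W$ have entries at least $w>0$. Put $D(V)=D(V\|W|Q)$ and $\mathcal J(V)=\pm I_V(B;O|C)$.

(a) For $0\le\rho<1$, the function $D+\rho\mathcal J$ has a unique minimizer $V_\rho$, called the *tilt*. It is the unique positive solution, on the support of $Q$, of
$$V(o|a)\propto W(o|x)\,\big[V(o|b,c)/V(o|c)\big]^{\mp\rho}.\tag{17}$$

(b) With the plus sign, every $V$ satisfies
$$(D+\rho\mathcal J)(V)\ge(D+\rho\mathcal J)(V_\rho)+D(V\|V_\rho|Q).$$

(c) For $\bar\rho\in(0,1/4]$ there is $\kappa_0>0$, depending only on $\bar\rho$ and $w$, with the following property. If $0<E\le\kappa_0|\mathcal J(W)|$, then $D(V_\rho)=E$ for some $\rho\in(0,\bar\rho]$. This tilt has entries at least $w^2$ and satisfies $|\log(V_\rho/W)|\le4\rho\log(1/w)$. Moreover, whenever $D(V)\le E$,
$$\mathcal J(V)-\mathcal J(V_\rho)\ge(E-D(V))/\rho\ge E-D(V).\tag{18}$$

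(d) On fixed alphabets, $\min_{D(V)\le E}\mathcal J(V)$ is upper semicontinuous in $(Q,E)$ for $E>0$.

*Proof.* (a) Both $I_V(B;O|C)$ and
$$D(V)-I_V(B;O|C)=I_V(A;O|B,C)-H_V(O|C)-\mathbb E_V\log W(O|X)$$
are convex in $V$. So the objective is a positive multiple of $D$ plus a convex function, and it is strictly convex. At a $V$ with a zero entry, its slope toward $W$ is $-\infty$. The minimizer is thus positive, and (17) is the stationarity condition.

(b) The function $D(V)-D(V\|V_\rho|Q)+\rho\mathcal J(V)$ is convex, and it is stationary at $V_\rho$.

(c) Let $\rho\le1/4$, and let $v$ be the least entry of $V_\rho$. By (17), $|\log(V_\rho/W)|\le2\rho\log(1/v)$. Hence $\log(1/v)\le\log(1/w)+\frac12\log(1/v)$. This gives both entrywise bounds.

Let $p,q$ be laws with entries at least $w^2$, and let $\omega$ be the maximum of $\log(p/q)$ minus its minimum. Then $\|p-q\|\ge w^2\omega$. Pinsker's inequality and Hoeffding's lemma give
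$$w^4\omega^2/2\le D(p\|q)\le\omega^2/8.$$
Applying these bounds to each row of (17) yields $D(V_\rho)\ge4w^4\rho^2|\mathcal J(V_\rho)|$.

Also, $D(p\|q)\le\|p-q\|^2/w$ if the entries of $q$ are at least $w$. Together with the triangle inequality, Pinsker's inequality and data processing, this gives
$$|\mathcal J(W)|\le(6/w)\,\big[\,|\mathcal J(V)|+2D(V)\,\big]\quad\text{for every }V.$$
Hence $D(V_{\bar\rho})\ge\kappa_0|\mathcal J(W)|$ for a suitable $\kappa_0$. By uniqueness, $V_\rho$ is continuous in $\rho$, and $V_0=W$. The intermediate value theorem supplies $\rho$. Inequality (18) follows from the minimality of $V_\rho$.

(d) A test channel with $D(V)<E$ remains feasible under small changes of $(Q,E)$. By convexity, such channels are dense in the ball. ∎

**Lemma 9 (Refinement).** Let $C$ be a function of $U$. Let $V_*(y|c,x)$ be the tilt of $W_b$ for $\mathcal J=I(X;Y|C)$, with parameter $\rho\in(0,1/4]$ and divergence $E$. Then
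$$I_b(Q_{UX},E)\ge I_{V_*}(X;Y|U)-\frac{\rho}{4w^4}\,I_{V_*}(U;Y|C).$$

*Proof.* Take any $V(y|u,x)$ with $D(V\|W_b|Q)\le E$. Let $\mu_u$ be its output law given $u$. Let $\pi_u$ and $q_c$ be the output laws of $V_*$ given $u$ and given $c$.

By (17), $(1+\rho)\log V_*-\log W_b-\rho\log q_c$ does not depend on $y$. It follows that
$$D(V\|W_b|Q)+\rho\big[I_V(X;Y|U)+\mathbb ED(\mu_U\|q_C)\big]=E+\rho I_{V_*}(X;Y|C)+(1+\rho)D(V\|V_*|Q).\tag{19}$$
The entries of $\pi_u$ and $q_c$ are at least $w^2$. By Pinsker's inequality,
$$\begin{aligned}
D(\mu\|q)-D(\mu\|\pi)-D(\pi\|q)&=\sum_y(\mu-\pi)\log\frac\pi q\\
&\le\frac{\sqrt{D(\mu\|\pi)D(\pi\|q)}}{w^2}\le\frac{D(\mu\|\pi)}\rho+\frac{\rho D(\pi\|q)}{4w^4}.
\end{aligned}$$
Now $\mathbb ED(\mu_U\|\pi_U)\le D(V\|V_*|Q)$ and $\mathbb ED(\pi_U\|q_C)=I_{V_*}(U;Y|C)$. Substituting in (19) gives
$$I_V(X;Y|U)\ge I_{V_*}(X;Y|C)-\Big(1+\frac\rho{4w^4}\Big)I_{V_*}(U;Y|C).$$
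The claim follows because $I_{V_*}(X;Y|C)=I_{V_*}(X;Y|U)+I_{V_*}(U;Y|C)$. ∎
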